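# A Cube-Root Law for Base-Stock Heuristics in Average-Cost Inventory Models with Markov-Modulated Demand and Partial Information

Claude

*Autonomous unpublished manuscript*

We study the backlogging inventory model of Avcı et al. (2020), in which demand is driven by a finite ergodic hidden Markov chain. The lead time is $l$, the unit holding and shortage costs are $h$ and $b$, and there is no ordering cost. We show that the average cost is minimized by a base-stock level that is *quasi-concave* in the belief. For zero lead time, every finite nested family of polytopes occurs as the ordering regions on a face of the belief simplex.

The myopic rule and its tuned variants are also *quasi-convex*, and we determine what this extra property costs. The worst-case ratio between the cost of the best quasi-convex rule for an instance and the optimal cost is at least $\frac13(b/h)^{1/3}$. An explicit rule with linear regions always achieves the ratio $1+(4\Lambda b/h)^{1/3}+2\sqrt\Lambda$, where $\Lambda=\sum_{k=1}^{l+1}1/k$. The cube root is therefore the exact order for each fixed lead time. The lower bound allows any finite number of demand states. With only $l+13$ states, the worst-case ratio is still at least $\frac14(b/h)^{1/4}$.

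*Key words:* inventory control; hidden Markov demand; myopic policy; quasi-concavity; worst-case analysis

## 1. Introduction

A firm that cannot observe the state of its market must base its orders on a belief about that state. For Markov-modulated demand, Avcı et al. (2020) show that a belief-dependent base-stock policy minimizes the long-run average cost. Their theorem does not describe how the level varies with the belief, and the optimal levels are hard to compute. They therefore test three simple rules. In their experiments, a constant level and a rule based on the most likely state have average optimality gaps of 16.1% and 9.53%. The myopic rule, which applies the newsvendor formula to the current belief, has an average gap of only 0.41% on the test bed of Treharne and Sox (2002).

The myopic rule is convenient because hyperplanes separate the regions on which its level is constant. Many refinements keep this form. One can tune the critical fractile, lengthen the forecast horizon, or average the perfect-information solutions under the belief. All these rules are quasi-convex: the level at a mixture of two beliefs never exceeds the larger of the two separate levels.

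This raises two questions. How much can the structural theorem be strengthened? And is some rule of this simple form always close to optimal, if we may tune it to the instance?

For the first question, we prove that the optimal level is quasi-concave (Theorem 1). The beliefs at which it is optimal to stock at least $s$ units form a convex set. For zero lead time, these sets can be any nested polytopes on a face of the simplex (Proposition 1).

The answer to the second question is no. Write $\kappa=b/h$. For every lead time, we construct instances on which all quasi-convex rules and all most-likely-state rules lose a factor of at least $\kappa^{1/3}/3$, up to an arbitrarily small error (Theorem 2). This covers the three heuristics of Avcı et al. (2020) under any tuning. We then give a rule with linear regions whose guarantee has order $\kappa^{1/3}$ for each fixed lead time (Theorem 3).

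Section 2 discusses earlier work and Section 3 states the model. Section 4 describes the optimal policy. Sections 5 and 6 prove the lower and upper bounds, and Section 7 lists what remains open.

## 2. Related Literature

Treharne and Sox (2002) prove the optimality of belief-dependent base-stock policies over a finite horizon, and Avcı et al. (2020) treat the discounted and average-cost criteria. The closest work on the shape of the policy is Malladi et al. (2018). They show that the myopic rule partitions the belief space by linear inequalities. They also show that it is optimal under a generalization of the attainability condition of Veinott (1965), and they give instance-dependent bounds on its loss when the condition fails. We impose no attainability condition and study all linear partitions at once.

For finite horizons and general correlated demand, Levi et al. (2007) show that the myopic policy can be arbitrarily expensive and that a dual-balancing policy costs at most twice the optimum. Their negative example concerns one policy, whereas ours applies to a whole class even when the rule is chosen after the instance. Dual balancing is not a base-stock rule, and it is randomized for integer demand, so our lower bound does not apply to it. Truong (2014) reports a guarantee of at most two for a look-ahead policy. We have not checked how that policy relates to our class, but Theorem 2 excludes a constant guarantee for any stationary quasi-convex rule in the present model.

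We borrow three ideas. The decomposition of an inventory system into single units comes from Axsäter (1990) and Muharremoglu and Tsitsiklis (2008). The convexity of Bayesian stopping regions goes back to Arrow et al. (1949); see also Lovejoy (1987). Theorem 1 combines these two. Our examples exploit the rent-or-buy trade-off of online algorithms (Karlin et al. 1988).

To our knowledge, the following contributions are new:

- We establish quasi-concavity of the optimal level, with a converse for zero lead time.
- We prove that no quasi-convex rule has a constant guarantee, even with $l+13$ demand states.
- We determine the order in $b/h$ of the best guarantee for such rules when the number of states is unrestricted.

## 3. Problem Formulation

The hidden demand state $d_t\in\{1,\dots,N\}$ is a Markov chain with transition matrix $P$. Given the states, the demands $w_t\in\{0,1,\dots\}$ are independent, and $w_t$ has law $r_{d_t}$. Every *instance* below satisfies the conditions of Avcı et al. (2020):

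**Assumption 1.** *The matrix $P$ is irreducible and aperiodic, each $r_i$ has a finite second moment, and the stationary mean demand $\bar\mu$ is positive.*

Let $\mathcal F_t=\sigma(w_1,\dots,w_{t-1})$. The belief $\pi^t$ is the law of $d_t$ given $\mathcal F_t$ and lies in the simplex $\Pi$. We write $\mathbb P_\pi$ and $\mathbb E_\pi$ when $\pi^1=\pi$, and $e_i$ for the belief concentrated on state $i$.

The inventory position starts at $y_1=0$. A policy $U$ raises the position $y_t$ to an $\mathcal F_t$-measurable integer $z_t\ge y_t$, and $y_{t+1}=z_t-w_t$. With $D_t=w_t+\dots+w_{t+l}$ and $h,b>0$, the cost charged to period $t$ is
$$g_t=h(z_t-D_t)^++b(D_t-z_t)^+.$$
As in the experiments of Avcı et al. (2020), we omit the linear ordering cost. For a given initial belief, let
$$J^U=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n g_t,\qquad \lambda^*=\inf_U J^U.$$

A *rule* is a function $S:\Pi\to\mathbb Z$. It sets $z_t=\max\{y_t,S(\pi^t)\}$ and has average cost $J^S$. We call $S$

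- *quasi-concave* if every set $\{S\ge s\}$ is convex;
- *quasi-convex* if every set $\{S<s\}$ is convex;
- *linear* if every set $\{S\ge s\}$ is defined by one linear inequality;
- a *most-likely-state rule* if there are integers $S_i$ such that $S(\pi)=S_i$ whenever $i$ is the unique maximizer of $\pi_i$.

Linear rules are quasi-convex. They include constant levels and the quantile rules $\min\{k:\mathbb P_\pi(w_1+\dots+w_m\le k)\ge\beta\}$ for any horizon $m$ and fractile $\beta\in(0,1)$. They also include the rounded averages $\lceil\sum_i\pi_iS_i\rceil$ and the smallest minimizer of $\sum_i\pi_iQ_i(z)$ for convex coercive functions $Q_i$.

Our object of study is
$$\rho(\kappa,l)=\sup\ \inf_{S\text{ quasi-convex}}\frac{J^S}{\lambda^*},$$
where the supremum is over instances and initial beliefs with $b/h=\kappa$, lead time $l$, and $\lambda^*>0$.

## 4. Analytical Results

We first reduce cost comparisons to single units and then derive the shape of the optimal rule. The arguments do not use the average-cost optimality equation.

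### 4.1. The Single-Unit Problem

Let $W_t=w_1+\dots+w_t$, with $W_0=0$. By the ergodic theorem, $W_t/t\to\bar\mu$ almost surely. For each $\varepsilon\in(0,1)$ there are also $c_1,c_2>0$ such that
$$\mathbb P_\pi\{W_t\le(1-\varepsilon)\bar\mu t\}\le c_1e^{-c_2t}\quad\text{for all }t\text{ and }\pi.\tag{1}$$
This is the large-deviation bound for additive functionals of finite irreducible chains (Dembo and Zeitouni 1998, Section 3.1), applied to $(d_t,\min\{w_t,k\})$ for large $k$.

For $j\ge1$, the $j$th unit is demanded in period $T_j=\min\{t:W_t\ge j\}$. By (1), $T_j$ has finite moments. The ideal period in which to order this unit is its *due date* $\xi_j=T_j-l$.

A policy orders $Z_t=z_t+W_{t-1}$ units in the first $t$ periods, so it orders unit $j$ at the stopping time $\tau_j=\inf\{t:Z_t\ge j\}$. Since $z_t-D_t=Z_t-W_{t+l}$,
$$g_t=\sum_{j\ge1}\big[h\mathbf 1\{\tau_j\le t<\xi_j\}+b\mathbf 1\{\xi_j\le t<\tau_j\}\big].\tag{2}$$
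Define
$$f_j(\tau)=h(\xi_j-\tau)^++b(\tau-\xi_j)^+.$$
Summed over $t\ge1$, the $j$th term of (2) equals $f_j(\tau_j)-b(1-\xi_j)^+$. The corrections add up to $b(W_1+\dots+W_l)$, which has finite mean.

The time $T_j+1$ is a stopping time, and replacing any $\sigma$ by $\min\{\sigma,T_j+1\}$ does not increase $f_j(\sigma)$. For $\sigma\le T_j+1$ we have
$$f_j(\sigma)\le hT_j+b(l+1).\tag{3}$$
Under a nonnegative rule $S$,
$$\tau_j=\min\{t:S(\pi^t)\ge j-W_{t-1}\}\le T_j+1.\tag{4}$$

**Lemma 1.** *Let $S$ take values in $\{0,\dots,M\}$ and let $R\ge1$. If $\mathbb Ef_j(\tau_j)\le R\,\mathbb Ef_j(\sigma)$ for every $j$ and every stopping time $\sigma\le T_j+1$, then $J^S\le R\lambda^*$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a policy $U$ with ordering times $\sigma_j$. For a horizon $n$, put $m=\lceil(1+\varepsilon)\bar\mu n\rceil$ and $n'=\lceil m/((1-\varepsilon)\bar\mu)\rceil$.

Under $S$ we have $0\le z_t\le M$. Units $j>m$ therefore contribute to $g_1,\dots,g_n$ only if $W_{n+l}+M>m$, an event whose probability tends to zero. The costs $g_t\le hM+bD_t$ have bounded second moments. By the Cauchy–Schwarz inequality,
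$$\mathbb E\sum_{t\le n}g_t^S\le\sum_{j\le m}\mathbb Ef_j(\tau_j)+o(n).$$

Let $\sigma_j'=\min\{\sigma_j,T_j+1\}$. On $\{T_m\le n'\}$, equation (2) gives
$$\sum_{j\le m}f_j(\sigma_j')\le\sum_{t\le n'}g_t^U+b(W_1+\dots+W_l).$$
On $\{T_m>n'\}$, the left side is at most $m(hT_m+b(l+1))$ by (3). This event contributes $o(1)$ to the expectation, because (1) gives $\mathbb P\{T_m>k\}\le c_1e^{-c_2k}$ for $k\ge n'$.

Combining these bounds with the hypothesis yields $J^S\le R\frac{1+\varepsilon}{1-\varepsilon}J^U$. Let $\varepsilon\to0$ and take the infimum over $U$. □

### 4.2. The Shape of the Optimal Rule

Let $O_s$ be the set of beliefs at which it is optimal to order unit $s$ immediately:
$$O_s=\{\pi:\mathbb E_\pi f_s(1)\le\mathbb E_\pi f_s(\sigma)\text{ for all stopping times }\sigma\}.$$
Let $S^*(\pi)=\#\{s\ge1:\pi\in O_s\}$.

**Theorem 1.** *Under Assumption 1, the sets $O_s$ are closed, convex, decreasing in $s$, and empty for large $s$. The rule $S^*$ is quasi-concave and is average-cost optimal for every initial belief.*

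*Proof.* In the definition of $O_s$ it suffices to consider $\sigma\le T_s+1$. A stopping time is a function of the demand sequence alone, so $\mathbb E_\pi f_s(\sigma)$ is linear in $\pi$. It is finite by (3). Thus $O_s$ is an intersection of closed half-spaces.

For any $\sigma$,
$$f_s(1)-f_s(\sigma)=\sum_{1\le t<\sigma}\big[h\mathbf 1\{W_{t+l}<s\}-b\mathbf 1\{W_{t+l}\ge s\}\big].\tag{5}$$
The right side is nondecreasing in $s$. Hence $O_{s+1}\subseteq O_s$ and $\{S^*\ge s\}=O_s$. Taking $\sigma=2$ shows that $\pi\in O_s$ requires $\mathbb P_\pi\{W_{l+1}\ge s\}\ge h/(b+h)$. By Markov's inequality, $O_s$ is empty for large $s$.

Consider unit $j$ in a period $t\le T_j$, and put $s=j-W_{t-1}\ge1$. The future demands have conditional law $\mathbb P_{\pi^t}$. Ordering now is therefore optimal among stopping times $\sigma\ge t$ exactly when $\pi^t\in O_s$. In period $T_j+1$ it is always optimal. By (4), $S^*$ orders unit $j$ at the first time at which ordering is optimal.

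For an adapted cost process with integrable supremum, that first time is an optimal stopping time whenever it is almost surely finite (Peskir and Shiryaev 2006, Theorem 1.4). Here the process is $\mathbb E[f_j(\min\{t,T_j+1\})\mid\mathcal F_t]$. Its supremum is integrable by (3) and Doob's $L^2$ inequality. Lemma 1 with $R=1$ completes the proof. □

The next result shows that the regions need have no structure beyond convexity and nesting.

**Proposition 1.** *Let $l=0$ and fix $h,b>0$. Let $Q_1\supseteq\dots\supseteq Q_M$ be closed convex polytopes of distributions on $\{1,\dots,n\}$. There is an instance with bounded demand, whose states include $1,\dots,n$, such that*
$$S^*(\pi)=\#\{s:\pi\in Q_s\}$$
*for all $\pi$ supported on these states. On this face, ties between ordering and waiting occur only on finitely many hyperplanes.*

*Proof.* Put $Q_{M+1}=\emptyset$. Adding redundant inequalities if needed, choose nonzero vectors $v^1,\dots,v^m\in\mathbb R^n$ and integers $1\le m_1<\dots<m_{M+1}=m$ such that
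$$Q_s=\{\pi:\pi\cdot v^t\le0\text{ for all }t\le m_s\}.$$
Set $v^0=0$ and $\Phi_0(i)=1$, and define
$$\Phi_t(i)=\frac{b\,\Phi_{t-1}(i)+v_i^t-v_i^{t-1}}{b+h},\qquad 1\le t\le m.$$
If all the vectors were zero, this would equal $(b/(b+h))^t$. After scaling the vectors down, we may thus assume that $\Phi_t(i)$ is positive and strictly decreasing in $t$.

Use states $(i,t)$ for $i\le n$ and $1\le t\le m$, identifying $(i,1)$ with $i$, and one more state $*$. The chain moves from $(i,t)$ to $(i,t+1)$, from $(i,m)$ to $*$, and from $*$ uniformly to $\{*,1,\dots,n\}$. It is irreducible and aperiodic.

Let $k_t=1$ if $t=m_s+1$ for some $s\le M$, and $k_t=0$ otherwise. Demand in state $(i,t)$ equals $k_t$ with probability $\Phi_t(i)/\Phi_{t-1}(i)$ and equals $M+1$ otherwise. Demand in state $*$ equals $M+1$.

For $s\le M+1$, the probability $\mathbb P_\pi\{T_s>t\}$ equals $\sum_i\pi_i\Phi_t(i)$ if $t\le m_s$, and is zero afterwards. The only history that leaves unit $s$ undemanded is $k_1,k_2,\dots$. So every stopping time with $2\le\sigma\le T_s+1$ has the form $\min\{k,T_s\}+1$ for a constant $k\ge1$. By (5), its expected gain over ordering at once is
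$$\sum_{t\le k}\big[h\,\mathbb P_\pi\{T_s>t\}-b\,\mathbb P_\pi\{T_s=t\}\big].$$
This telescopes to $\pi\cdot v^k$ for $k\le m_s$, and it is less than $\pi\cdot v^{m_s}$ for larger $k$. The best gain from waiting is therefore $\max_{1\le k\le m_s}\pi\cdot v^k$, which is nonpositive exactly on $Q_s$. For $s>M+1$, waiting is strictly better by the monotonicity in (5). □

If $Q_1$ contains no vertex, the optimal level is zero in each of the $n$ known states and equals $M$ at the mixtures in $Q_M$. No quasi-convex rule behaves this way. In particular, the optimality of a linear partition (Malladi et al. 2018) does not survive without attainability.

## 5. Lower Bounds for Quasi-Convex Rules

We now show that quasi-convex rules can be far from optimal in cost. We work with a timing problem for one unit and embed it in an ergodic inventory system.

### 5.1. From Timing Problems to Inventory Systems

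A *timing problem* consists of a Markov chain on a finite set $\mathcal E$, stopped at a *due state* $0$, and distributions $\nu^1,\dots,\nu^A$ on $\mathcal E$ called *scenarios*. Each state $i\ne0$ emits a fixed signal $\chi(i)\in\{0,1,\dots\}$. Let $\mathcal E_0$ be the union of the supports of the scenarios. We require that every state is reachable from $\mathcal E_0$, that $0$ is reachable from every state, and that some state other than $0$ has a self-loop.

Scenario $a$ is drawn with probability $\omega_a>0$ and announced. The chain starts from $\nu^a$ at time $0$ and first reaches the due state at time $\xi$. The controller decides at time $t$ after seeing the signals of earlier times. Ordering at a time $\tau\le\xi$ costs $h(\xi-\tau)$. Failing to order by time $\xi$ costs $b$.

Let $x^t$ be the law of the current state given the scenario, the earlier signals, and $\xi\ge t$. For a set $\mathcal A$ of beliefs on $\mathcal E$, let $\Gamma(\mathcal A)$ be the expected cost of ordering when $x^t$ first enters $\mathcal A$.

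**Lemma 2.** *Fix $l$, a timing problem, and a strategy for it with expected cost $V$. There are constants $c_0,\bar L>0$ with the following property. For every large integer $K$, there is an instance with bounded demand, whose states are those of $\mathcal E$ and $|\mathcal E_0|+l$ others, such that*
$$\lambda^*\le\frac{KV+c_0}{\bar L},\qquad J^S\ge\frac{K\Gamma_S-c_0}{\bar L}$$
*for every initial belief and every rule $S$. Here $\Gamma_S$ is the infimum of $\Gamma(\mathcal A)$ as $\mathcal A$ ranges over the sets $\{x:S(x)\ge s\}$, $s\ge1$, and the set of all beliefs on $\mathcal E$.*

*Proof.* Let $\chi_0=1+\max_i\chi(i)$ and $m=\chi_0+A$, and take $K>m$. Put $\bar\nu=\sum_a\omega_a\nu^a$. The instance is as follows.

- A state $i\in\mathcal E\setminus\{0\}$ keeps its transitions and has demand $\chi(i)$.
- State $0$ is followed by $l$ delay states in sequence. If $l=0$, state $0$ has demand $K$. If $l\ge1$, state $0$ has demand $\chi_0$, the last delay state has demand $K$, and the other delay states have demand zero.
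- After the demand $K$, the chain moves to an announcing state $\hat\imath$, for $i\in\mathcal E_0$, with probability $\bar\nu_i$. There the demand is $\chi_0+a$ with probability $\omega_a\nu_i^a/\bar\nu_i$, and the next state is $i$.

The chain is irreducible, and the self-loop makes it aperiodic.

After the first demand $K$, time splits into i.i.d. cycles, each running from an announcement to the next demand $K$. The cycle length $L=\xi+l+2$ has geometric tails, and its law does not depend on $K$. Let $\bar L=\mathbb EL$. Number the periods after the announcement $t=0,1,\dots$. By Bayes' formula, the belief in period $t\le\xi$ is exactly $x^t$.

*Upper bound.* Follow the given strategy in each cycle. Order up to $K$ from the period in which the strategy orders through period $\xi+l$. If it has not ordered by time $\xi$, do so from period $\xi+1$ through period $\xi+l$. This is admissible because the demand in period $\xi$ identifies the due state. In all other periods order up to zero.

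The position $z_t$ is then exactly $K$ or $0$. If each $D_t$ counted only the demands of size $K$, a cycle would cost $K$ times the timing cost. The other demands change each $g_t$ by at most $(b+h)m(l+1)$. The renewal-reward theorem gives the first inequality.

*Lower bound.* Let $y$ be the position after ordering in the announcing period. It is determined by earlier demands and is independent of the current cycle. For $t\le\xi$, put
$$\bar z_t=\max\{y,S(x^0),\dots,S(x^t)\}.$$
Then $\bar z_t-mL\le z_t\le\bar z_t$. Also $D_t\le mL$ for $t<\xi$, and $D_\xi\ge K$. The cost of the cycle is therefore at least $h\sum_{t<\xi}(\bar z_t^+-2mL)+b(K-\bar z_\xi)^+$, which is at least
$$Y=\sum_{s=1}^K\Big[h\sum_{t<\xi}\mathbf 1\{\bar z_t\ge s\}+b\mathbf 1\{\bar z_\xi<s\}\Big]-2hmL^2.$$
The $s$th bracket is the timing cost of ordering at once if $y\ge s$. Otherwise it is the timing cost of the set $\{S\ge s\}$. Given the earlier cycles, $Y$ thus has conditional mean at least $K\Gamma_S-2hm\,\mathbb EL^2$.

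The variables $Y$ of successive cycles have bounded second moments. The strong laws for martingale differences and for renewal processes give
$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}g_t\ge\frac{K\Gamma_S-2hm\,\mathbb EL^2}{\bar L}\quad\text{almost surely.}$$
Fatou's lemma gives the second inequality. □

### 5.2. The Hard Instances

Both examples contain a long stretch with a small shortage risk in each period, so that ordering early is worthwhile. Yet every belief along that stretch is a mixture of beliefs at which ordering is wasteful.

**Theorem 2.** *Let $l\ge0$, $\kappa=b/h\ge8$, and $\eta>0$. In each of the following cases there is an instance with bounded demand that satisfies Assumption 1 and has $\lambda^*>0$. The bounds hold for every initial belief.*

*(i) Every quasi-convex rule and every most-likely-state rule satisfies $J^S\ge(\frac13\kappa^{1/3}-\eta)\lambda^*$.*

*(ii) There are $N=l+13$ demand states, and every quasi-convex rule satisfies $J^S\ge(\frac14\kappa^{1/4}-\eta)\lambda^*$.*

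*Proof.* In each case we construct a timing problem and a number $c>0$ such that $\Gamma_S\ge c$ for all the rules in question. By Lemma 2, any ratio below $c/V$ then holds for large $K$, uniformly over these rules. For large $K$ the lemma also gives $J^S>0$ for the linear rule of Theorem 3. That theorem, whose proof does not use this one, then gives $\lambda^*>0$.

If $S$ is quasi-convex, every set $\mathcal A$ in the definition of $\Gamma_S$ has a convex complement.

*(i)* Let $H=\kappa^{2/3}\ge4$ and $\beta=1-1/H$, and fix an integer $n\ge1$. The states are $0,1,\dots,n$, $F$, and $G$.

- A countdown state $k\ge1$ emits $0$ and moves to $k-1$.
- State $F$ emits $0$. It stays with probability $\beta$ and otherwise moves to $G$.
- State $G$ emits the warning signal $1$ and moves to the due state.

Put $\varphi=\beta e_F+(1-\beta)e_G$. Starting from $\varphi$, we have $\mathbb E\xi=H$. The signal $0$ then occurs with probability $\beta$ and returns the belief to $\varphi$. The scenarios are
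$$\nu^1=e_n,\qquad \nu^2=\frac{e_0+H\varphi}{H+1},\qquad \nu^3\propto H\varphi+\sum_{k=0}^n\beta^ke_k.$$
The mass of $\nu^3$ on $\{0,\dots,n\}$ is $p_n=(1-\beta^{n+1})/(2-\beta^{n+1})$, which tends to $1/2$.

In scenario 3, after $t\le n$ zero signals, the belief is
$$x^t\propto(e_0+H\varphi)+\sum_{k=1}^{n-t}\beta^ke_k.\tag{6}$$
This is a convex combination of $\nu^2,e_1,\dots,e_n$. Hence a set $\mathcal A$ with convex complement falls under at least one of three cases:

1. It contains some $e_k$ with $1\le k\le n$. Then scenario 1 costs at least $u_1=h$.
2. It contains $\nu^2$. Then scenario 2 costs $u_2=hH^2/(H+1)$.
3. It contains none of the beliefs (6). Then scenario 3 ends in a shortage whenever it starts in $\{0,\dots,n\}$, and costs at least $u_3=bp_n$.

The same holds for the sets that arise from a most-likely-state rule. In the unnormalized forms of $\nu^2$ and (6), state $F$ has weight $H-1\ge3$ and every other state has weight at most $1$. The rule assigns all these beliefs the same level, so case 2 or case 3 applies.

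Choose $\omega_a=c/u_a$, where $c$ normalizes the weights. Then $\Gamma_S\ge c$.

For comparison, use the following strategy. In scenario 1, order at time $n$, at no cost. In scenario 2, order just after the warning, at expected cost $b/(H+1)$. In scenario 3, order at once. This costs at most $hH$, since the truncated geometric countdown has mean at most $H-1$. Therefore
$$\frac Vc\le\frac{\kappa}{H^2}+\frac{H}{\kappa p_n}=\kappa^{-1/3}\Big(1+\frac1{p_n}\Big).$$
The right side tends to $3\kappa^{-1/3}$ as $n\to\infty$, which proves (i).

*(ii)* Let $p=\kappa^{-1/2}$ and $H=2(\kappa^{3/4}-\kappa^{1/2})+1>1$. The seven states are $0,I_0,I_1,R_0,R_1,F,G$. For $k\in\{0,1\}$, both $I_k$ and $R_k$ emit $k$. Their transition laws are, respectively,
$$\alpha^I=pe_0+\tfrac{1-p}2(e_{I_0}+e_{I_1}),\qquad \alpha^R=pe_F+\tfrac{1-p}2(e_{R_0}+e_{R_1}).$$
State $F$ emits $2$, moves to $G$ with probability $1/H$, and otherwise stays. State $G$ emits $3$ and moves to the due state. The scenarios are
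$$\nu^1=\tfrac p2(e_0+e_F)+\tfrac{1-p}2(e_{I_0}+e_{R_1}),\qquad \nu^2=\tfrac p2(e_0+e_F)+\tfrac{1-p}2(e_{I_1}+e_{R_0}),$$
$$\nu^3=\tfrac12(\nu^1+\nu^2)=\tfrac12(\alpha^I+\alpha^R).$$
Their supports cover six states, so Lemma 2 gives $N=l+13$. In all three scenarios,
$$\mathbb E\xi=\frac{1-p}p+\frac{H+1}2=\kappa^{3/4}.$$

In scenarios 1 and 2, the first signal separates the $I$ states from the $R$ states. In scenario 3, the signals $0$ and $1$ leave the belief equal to $\nu^3$.

Let $\mathcal A$ have a convex complement. If it contains $\nu^1$ or $\nu^2$, that scenario costs $u_1=u_2=h\kappa^{3/4}$. Otherwise $\nu^3\notin\mathcal A$. Scenario 3 then ends in a shortage whenever it starts in $\{0,I_0,I_1\}$, and costs at least $u_3=b/2$. Again the normalized weights $\omega_a=c/u_a$ give $\Gamma_S\ge c$.

For comparison, order at once in scenario 3, at cost $h\kappa^{3/4}$. In the other two scenarios, wait one period. Order at time $1$ if the signal reveals an $I$ state, and otherwise order just after the signal $3$. This costs at most $bp/2+h/(2p)=h\kappa^{1/2}$. Hence
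$$\frac Vc\le2\cdot\frac{h\kappa^{1/2}}{h\kappa^{3/4}}+\frac{h\kappa^{3/4}}{b/2}=4\kappa^{-1/4}.\qquad\square$$

Avcı et al. (2020) find numerically that the myopic rule does much better under the average-cost criterion than over a finite horizon. In our examples the costly beliefs recur with positive frequency, so long-run averaging does not remove the loss.

## 6. A Linear Rule That Attains the Cube Root

For $s\ge1$, define
$$X(\pi,s)=h\sum_{k=l+1}^\infty\mathbb P_\pi\{W_k<s\},\qquad B(\pi,s)=b\sum_{k=1}^{l+1}\mathbb P_\pi\{W_k\ge s\}.$$
The first quantity equals $h\,\mathbb E_\pi(\xi_s-1)^+$, the expected holding cost of unit $s$ if it is ordered now. The second equals $b\,\mathbb E_\pi(2-\xi_s)^+$, its expected shortage cost if it is ordered next period. For $\theta>0$, let
$$S^\theta(\pi)=\#\{s\ge1:X(\pi,s)\le\theta B(\pi,s)\}.$$

Both $X$ and $B$ are linear in $\pi$. Since $X$ is nondecreasing in $s$ and $B$ is nonincreasing, $S^\theta$ is a linear rule. It is bounded by Markov's inequality, because $X\ge h\,\mathbb P_\pi\{W_{l+1}<s\}$ and $B\le b(l+1)\mathbb P_\pi\{W_{l+1}\ge s\}$.

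**Theorem 3.** *Let $\Lambda=\sum_{k=1}^{l+1}1/k$ and $\theta=(4\Lambda\kappa)^{1/3}+2\sqrt\Lambda$. Under Assumption 1, $J^{S^\theta}\le(1+\theta)\lambda^*$ for every initial belief.*

*Proof.* Fix a unit and omit its index. Put
$$X_t=h\,\mathbb E[(\xi-t)^+\mid\mathcal F_t],\qquad a_t=(t+1-\xi)^+,\qquad B_t=b\,\mathbb E[a_t\mid\mathcal F_t].$$
The process $X_t$ is a nonnegative supermartingale and vanishes at time $T+1$. By (4), the rule orders the unit at $\tau=\min\{t:X_t\le\theta B_t\}\le T+1$. Let $\sigma\le T+1$ be any stopping time. By Lemma 1, it suffices to show that
$$\mathbb E[f(\tau)-f(\sigma)]\le\theta\,\mathbb Ef(\sigma).$$

*The rule orders earlier.* On the event $\{\tau<\sigma\}\in\mathcal F_\tau$, we have $f(\tau)-f(\sigma)\le h(\xi-\tau)^+$ and $f(\sigma)\ge ba_\tau$. Hence
$$\mathbb E[f(\tau)-f(\sigma);\tau<\sigma]\le\mathbb E[X_\tau;\tau<\sigma]\le\theta\,\mathbb E[B_\tau;\tau<\sigma]\le\theta\,\mathbb E[f(\sigma);\tau<\sigma].\tag{7}$$

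*The rule orders later.* Put
$$x=\mathbb E[X_\sigma;\sigma<\tau]=h\,\mathbb E[(\xi-\sigma)^+;\sigma<\tau]\le\mathbb E[f(\sigma);\sigma<\tau].$$
Let $q=2\Lambda/\theta^2\le1/2$ and $\gamma=q\theta b$. In each period with $\sigma\le t<\tau$, we have $X_t>\theta B_t\ge0$ and $a_t\le l+1$. These periods split into three disjoint classes:

- $Y_0$ counts those with $a_t=0$;
- $Y_1$ counts those with $0<\gamma a_t<X_t$;
- $Y_2$ counts those with $\gamma a_t\ge X_t$.

Waiting adds cost only in periods with $a_t\ge1$. Thus $f(\tau)-f(\sigma)\le b(Y_1+Y_2)$ on $\{\sigma<\tau\}$.

First, $a_t=0$ means $t<\xi$, so $\mathbb EY_0\le x/h$.

Second, $a_t$ takes each value $k\in\{1,\dots,l+1\}$ at most once. The maximal inequality for nonnegative supermartingales gives
$$\mathbb EY_1\le\sum_{k=1}^{l+1}\mathbb P\Big\{\sigma<\tau,\ \sup_{t\ge\sigma}X_t>\gamma k\Big\}\le\frac{\Lambda x}\gamma.$$

Third, on the event $\{\sigma\le t<\tau\}\in\mathcal F_t$, Markov's inequality gives
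$$\mathbb P\{\gamma a_t\ge X_t\mid\mathcal F_t\}\le\frac{\gamma B_t}{bX_t}\le q.$$
Summing over $t$ yields $\mathbb EY_2\le q\,\mathbb E(Y_0+Y_1+Y_2)$. All these expectations are finite because $\tau\le T+1$. Rearranging,
$$b\,\mathbb E(Y_1+Y_2)\le b\,\frac{\mathbb EY_1+q\,\mathbb EY_0}{1-q}\le\frac{\theta/2+2\Lambda\kappa/\theta^2}{1-2\Lambda/\theta^2}\,x.$$

The last fraction is at most $\theta$ exactly when $\theta^3\ge4\Lambda\kappa+4\Lambda\theta$. This follows from $(u+v)^3\ge u^3+v^2(u+v)$ with $u=(4\Lambda\kappa)^{1/3}$ and $v=2\sqrt\Lambda$. Therefore
$$\mathbb E[f(\tau)-f(\sigma);\sigma<\tau]\le\theta x\le\theta\,\mathbb E[f(\sigma);\sigma<\tau].\tag{8}$$
Adding (7) and (8) completes the proof. □

Charging a unit its whole future holding cost at the time of ordering is the marginal cost accounting of Levi et al. (2007). The inflation factor $\theta$ is needed to reach the cube root. For example, take $l=0$, $\kappa\ge1$, and i.i.d. Bernoulli demand with mean $p=1/(2\sqrt\kappa)$. With $\theta=1$ the rule holds no stock and pays $bp$ per period. The constant level one pays less than $h$, so the ratio exceeds $\sqrt\kappa/2$.

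Combining Theorems 2 and 3, and using $\rho\ge1$ when $\kappa<8$, gives the main conclusion.

**Corollary 1.** *For all $\kappa>0$ and $l\ge0$,*
$$\tfrac13\kappa^{1/3}\ \le\ \rho(\kappa,l)\ \le\ 1+(4\Lambda\kappa)^{1/3}+2\sqrt\Lambda.$$
*Thus $\rho(\kappa,l)=\Theta(\kappa^{1/3})$ as $\kappa\to\infty$ for each fixed $l$. The same bounds hold if only linear rules are allowed.*

## 7. Concluding Remarks

The structural theorem of Avcı et al. (2020) can be strengthened to convex ordering regions. It cannot be strengthened to linear regions, even up to a constant factor in cost. The obstacle is that uncertainty between several situations can justify more stock than any one of them does.

Our lower bounds are worst-case statements for high service levels. The bound $\kappa^{1/3}/3$ exceeds one only for $\kappa>27$, and the examples use sparse transition matrices and occasional large demands. They do not conflict with the good performance of the myopic rule in the experiments of Avcı et al. (2020).

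We leave three questions open. The leading constant in Corollary 1 is undetermined. We do not know whether $\rho(\kappa,l)$ grows with the lead time. Finally, when the lead time is fixed and there are at most $l+13$ demand states, our results place the growth exponent between $1/4$ and $1/3$ without identifying it.
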